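\documentclass{siamltex}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathsf{trace}}
\newcommand{\sr}{\mathsf{sr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Randomized Approximation of the Gram Matrix:
Sampling Bounds with Exact Leading Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Gram matrix $\bA\bA^T$ can be estimated from $c$ independently sampled
columns of $\bA$. Holodnak and Ipsen showed that roughly
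$2\,\sr\ln(4\,\sr/\delta)/\epsilon^2$ samples give two-norm relative error
$\epsilon$ with probability $1-\delta$, where $\sr$ is the stable rank.
We split this amount into a bulk term without a logarithm, and a tail term
determined by one-dimensional projections of the columns. When one term
dominates, it is sufficient with leading constant one (for the bulk term, as
$\epsilon\to0$). A lower bound shows that a dominant bulk term is asymptotically
exact for every matrix. It equals $\gamma\,\sr/\epsilon^2$, where
$\gamma\in[1,4]$ is given by a semidefinite program. The tail term is exact for
a broad class of matrices. We also give a non-asymptotic bound with small explicit
constants, and consequences for singular values of sampled matrices.
\end{abstract}

\begin{AM}
68W20, 65C05, 15A18, 60B20, 65F35
\end{AM}

\section{Introduction}
How many random columns of a \textit{given} matrix $\bA$ does it take to
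approximate $\bA\bA^T$ to a prescribed accuracy? We give upper and lower bounds
that, in two regimes, agree up to a factor $1+o(1)$.

Section~\ref{s_mot} explains the problem and Section~\ref{s_over} lists the
results. Earlier work is discussed in Section~\ref{s_lit}, and notation is fixed
in Section~\ref{s_not}.

\subsection{Motivation}\label{s_mot}
The Monte Carlo algorithm of Drineas, Kannan, and Mahoney \cite{DKM} returns a
weighted sum $\bX$ of $c$ outer products of columns. The goal is
\begin{equation}\label{e_goal}
\Prob\left[\|\bX-\bA\bA^T\|_2>\epsilon\,\|\bA\bA^T\|_2\right]\leq\delta.
\end{equation}
For ``nearly optimal'' sampling probabilities with parameter $\beta$, Holodnak and
Ipsen \cite[Theorem 4.2]{HI} prove (\ref{e_goal}) when
\begin{equation}\label{e_hi}
c\geq\left(2+\tfrac{2\epsilon}{3}\right)\frac{\sr\,L}{\beta\epsilon^2},
\qquad L\equiv\ln(4\,\sr/\delta).
\end{equation}
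The identity matrix needs the logarithm, because some coordinate is sampled too
often. Its columns, however, are perfectly aligned with a few directions. For other
matrices one would like to pay for the logarithm only to the extent that such
alignment is present, and to know the constant in what remains.

\subsection{Contributions and Overview}\label{s_over}
The results involve a bulk constant $\gamma\in[1,4]$, an alignment
$\tau_2\in[1/\sr,1]$, and a scalar Chernoff exponent $J(\epsilon)$, all defined in
Section~\ref{s_alg}. Proofs are collected in Section~\ref{s_proofs}.

\subsubsection{Upper bounds (Section~\ref{s_upper})}
The algorithm and the hypotheses are those of (\ref{e_hi}).
\begin{itemize}
\item It suffices to take (Theorem~\ref{t_first})
$$c\geq\frac{\sr}{\beta\epsilon^2}
\left[4^{1/3}+\left(\left(2\tau_2+\tfrac{2\epsilon}{3}\right)L\right)^{1/3}\right]^3.$$
\item Up to the factor $1/\beta$, the amount of sampling is governed by the
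\textit{bulk term} $\gamma\,\sr/\epsilon^2$ and the \textit{tail term}
$\sr\,L/J(\epsilon)$. Either one can be given a coefficient arbitrarily close to one
(Theorem~\ref{t_second}).
\end{itemize}

\subsubsection{Lower bounds (Section~\ref{s_lower})}
For ``optimal'' probabilities, neither coefficient can be less than one
(Theorems \ref{t_bulk} and~\ref{t_tail}). For instance, let $a>0$ and
$\delta\leq1/10$ be fixed, let $\epsilon\to0$ and $\sr\to\infty$, and let
$\tau_2\leq\sr^{-a}$. Then the smallest sufficient number of samples is
$(1+o(1))\,\gamma\,\sr/\epsilon^2$ (Corollary~\ref{c_exact}).

\subsubsection{Singular value bounds (Section~\ref{s_sing})}
For matrices with $m$ orthonormal rows, this number is $(4+o(1))\,m/\epsilon^2$.

\subsection{Literature Review}\label{s_lit}
\subsubsection{Gram matrix approximations}
Table~\ref{tt} shows what earlier results give for ``optimal'' probabilities.
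The order $\sr\ln\sr$ goes back to Rudelson and Vershynin \cite{RV}.
Martinez-Taboada and Ramdas \cite{MR} sharpen the concentration inequality behind
(\ref{e_hi}), but the leading term as $\epsilon\to0$ stays the same.

\begin{table}[ht]
\begin{center}\small
\begin{tabular}{|c|l|l|}
\hline
Sufficient \# samples & Additional assumptions & Reference\\ \hline
$(2+2\epsilon/3)\,\sr\,L/\epsilon^2$ & none & \cite[Theorem 4.2]{HI}\\ \hline
$\sr\ln(2\,\sr/\delta)/h(\epsilon)$ & none & \cite[Corollary 5.3]{MR}\\ \hline
$C\,\sr/\epsilon^2$ & $L_q$--$L_2$ equivalence, $q>4$ & \cite{Tik,AZ,JMSW}\\ \hline
$(4+o(1))\,\sr/\epsilon^2$ & $\epsilon\ln^2m\to0$ and $v^2\ln^3m\to0$ & \cite{BvH}\\ \hline
\end{tabular}
\end{center}
\caption{Earlier bounds for $m\times n$ matrices. In the last two rows $\delta$ is
fixed. The unspecified constant $C$ depends on the moment assumption.}\label{tt}
\end{table}

\subsubsection{Bounds without a logarithm}
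The closest work is of two kinds. Tikhomirov \cite{Tik}, Abdalla and Zhivotovskiy
\cite{AZ}, and Jirak et al.\ \cite{JMSW} assume that projections of a sample have
more than four bounded moments, and do not identify the constant. Our condition
$\tau_2\leq\sr^{-a}$ lets the fourth moment grow like $\sr^{1-a}$.

Brailovskaya and van Handel \cite{BvH} obtain exact constants from free probability,
for general sums of independent matrices. Their parameter is
$v^2=\sr\,\|\mathrm{Cov}(uu^T)\|_2$, where $u$ is a normalized sampled column and
$uu^T$ is viewed as a vector. Since $\tau_2\leq v^2+1/\sr$, small $v$ forces small
$\tau_2$ when $\sr$ is large. We do not need $v$ to be small, and $\epsilon$ may tend
to zero arbitrarily slowly. For independent entries the constant~4 is due to Bai and
Yin \cite{BY}. Deterministic column selection \cite{BSS,CNW} avoids the logarithm
for all matrices, but it is a different algorithm.

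\subsubsection{Origin of the tools}
The expression for $\gamma$ is Lehner's formula \cite{Leh} for the norm of a free
semicircular operator. Representing a random matrix by creation and annihilation
operators is classical, and is used for norm bounds by Bandeira et al.\ \cite{Fock}
and by Heidary \cite{Hei}. Weighted norms of the kind in Lemma~\ref{l_comp} are
familiar from Davies' method for heat kernels. The concave program in
Lemma~\ref{l_tyler} is a regularized form of Tyler's scatter estimator \cite{Tyl}.
Step~2 of Lemma~\ref{l_gauss} is strong hypercontractivity \cite{Jan,GKL}. The lower
bounds use standard resolvent and tilting arguments. To our knowledge, the
criterion of Lemma~\ref{l_comp} and the weights that satisfy it are new.

\subsection{Notation}\label{s_not}
The real $m\times n$ matrix $\bA\neq\mathbf{0}$ has columns $A_j$ and stable rank
$\sr\equiv\|\bA\|_F^2/\|\bA\|_2^2$. Zero columns contribute nothing and are omitted
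from all sums. We write $u_j\equiv A_j/\|A_j\|_2$, $e_j$ for canonical vectors, and
$\preceq$ for the L\"owner order. Also $(b)_k\equiv b(b+1)\cdots(b+k-1)$,
$\psi(z)\equiv e^z-1-z$, and $h(z)\equiv(1+z)\ln(1+z)-z$. Limits refer to
sequences of problems in which $\bA$, its dimensions, $\epsilon$ and $\delta$ may all
vary.

\section{The Monte Carlo algorithm and three matrix quantities}\label{s_alg}
\subsection{The algorithm}
Draw $t_1,\ldots,t_c$ independently with $\Prob[t_i=j]=p_j$, and return
$$\bX=\sum_{i=1}^c\frac{A_{t_i}A_{t_i}^T}{c\,p_{t_i}}=(\bA\bS)(\bA\bS)^T,$$
where $\bS$ has columns $e_{t_i}/\sqrt{cp_{t_i}}$. As in \cite{DKM,HI}, the
probabilities are ``nearly optimal'' if $p_j\geq\beta\|A_j\|_2^2/\|\bA\|_F^2$ for
some $0<\beta\leq1$, and ``optimal'' if $\beta=1$.

\subsection{The bulk constant}
Define
$$\cS(\bG)\equiv\sum_j(u_j^T\bG u_j)\,\frac{A_jA_j^T}{\|\bA\|_2^2},\qquad
\gamma\equiv\inf_{\bG\succ\mathbf{0}}\|\bG^{-1}+\cS(\bG)\|_2^2.$$
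A Schur complement turns $\sqrt\gamma$ into the value of a semidefinite program.
The choice $\bG=\bI$ gives $\gamma\leq4$. If $\bG^{-1}+\cS(\bG)\preceq z\bI$, then
$\bG\succeq\bI/z$ and $z\geq\|\cS(\bG)\|_2\geq1/z$, so $\gamma\geq1$. For orthonormal
rows, $\tr(\bG^{-1}+\cS(\bG))=\tr(\bG^{-1}+\bG)\geq2m$, so $\gamma=4$.

\subsection{Alignments and the Chernoff exponent}
Define
$$\tau_k\equiv\max_{\|x\|_2=1}\sum_j\frac{\|A_j\|_2^2}{\|\bA\|_2^2}(u_j^Tx)^{2k},\quad
K(\theta)\equiv\sum_{k\geq2}\frac{\tau_k\theta^k}{k!},\quad
J(\epsilon)\equiv\max_{\theta\geq0}\,(\theta\epsilon-K(\theta)).$$
Then $1=\tau_1\geq\tau_2\geq\cdots$, and $\tau_2\geq1/\sr$ by Jensen's inequality.
The $\tau_k$ can be hard to compute, but the sufficient conditions below remain valid
with upper bounds in their place. From
$\tau_2\theta^2/2\leq K(\theta)\leq\tau_2\psi(\theta)$ and standard bounds for $h$,
\begin{equation}\label{e_J}
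\frac{\epsilon^2}{2\tau_2}\geq J(\epsilon)\geq\tau_2\,h(\epsilon/\tau_2)\geq
\max\left\{\frac{\epsilon^2}{2\tau_2+2\epsilon/3},\
\frac{\epsilon}{2}\ln\left(1+\frac{\epsilon}{\tau_2}\right)\right\}.
\end{equation}
For $0<b\leq1$ we have $K(b\theta)\leq b^2K(\theta)$, and therefore
\begin{equation}\label{e_scale}
J(b\epsilon)\geq b^2J(\epsilon).
\end{equation}

\section{Upper bounds, for ``nearly optimal'' probabilities}\label{s_upper}
The first bound has explicit constants (Section~\ref{s_fb}), and the second has exact
leading terms (Section~\ref{s_sb}). Section~\ref{s_cmp} compares both with
(\ref{e_hi}).

\subsection{First bound}\label{s_fb}
Besides the stable rank, only $\tau_2$ enters.

\begin{theorem}\label{t_first}
Let $\bX$ be computed with ``nearly optimal'' probabilities, and let
$0<\epsilon\leq1$ and $0<\delta<1$. Then (\ref{e_goal}) holds if
$$c\geq\frac{\sr}{\beta\epsilon^2}
\left[4^{1/3}+\left(\left(2\tau_2+\tfrac{2\epsilon}{3}\right)L\right)^{1/3}\right]^3.$$
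\end{theorem}
\begin{proof} See Section~\ref{s_pfirst}. \end{proof}

\subsection{Second bound}\label{s_sb}
This is the main result.

\begin{theorem}\label{t_second}
For every $\eta>0$ there is a number $C_\eta$, depending only on $\eta$, with the
following property. Under the assumptions of Theorem~\ref{t_first}, each of the
conditions
\begin{align}
c&\geq\frac{\sr}{\beta}\max\left\{(1+\eta)\frac{\gamma}{\epsilon^2},\
\frac{C_\eta}{\epsilon},\ C_\eta\frac{L}{J(\epsilon)}\right\},\label{e_bulk}\\
c&\geq\frac{\sr}{\beta}\max\left\{\frac{C_\eta}{\epsilon^2},\
(1+\eta)\frac{L}{J(\epsilon)}\right\}\label{e_tail}
\end{align}
implies (\ref{e_goal}).
\end{theorem}
\begin{proof} See Section~\ref{s_psecond}. \end{proof}

\subsection{Comparison}\label{s_cmp}
For $\sr=1000$ and $\tau_2=\epsilon=\delta=.01$, Theorem~\ref{t_first} asks for
$12.0\,\sr/(\beta\epsilon^2)$ samples. The corresponding factor is $25.9$ in
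(\ref{e_hi}) and $24.5$ in \cite{MR}. The gain is unbounded as $L\to\infty$ and
$\tau_2,\epsilon\to0$. If $\tau_2$ is close to one or $L$ is small, then (\ref{e_hi})
can be the smaller bound, by a factor of at most $(1+(2/L)^{1/3})^3$, which tends to
one as $L$ grows.

Theorem~\ref{t_second} also removes the logarithm at fixed $\epsilon$. Indeed
(\ref{e_J}) gives $L/J(\epsilon)\leq2L/(\epsilon^2\ln(1+1/\tau_2))$, which is
$O(\epsilon^{-2})$ when $\tau_2\leq\sr^{-a}$ and $\delta$ is fixed. Our $C_\eta$ is
polynomial in $1/\eta$ but large, so Theorem~\ref{t_first} is the one to use for
numerical estimates.

\section{Lower bounds, for ``optimal'' probabilities}\label{s_lower}
In this section $\beta=1$ and $0<\delta\leq1/10$.

\subsection{The bulk term}
The constant $\gamma$ cannot be lowered for any sequence of matrices with vanishing
alignment.

\begin{theorem}\label{t_bulk}
If $\epsilon\to0$, $\tau_2\to0$, and (\ref{e_goal}) holds, then
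$c\geq(1-o(1))\,\gamma\,\sr/\epsilon^2$.
\end{theorem}
\begin{proof} See Section~\ref{s_pbulk}. \end{proof}

\subsection{The tail term}
Write $\bA=\bI_q\otimes\bA_0$, where $q=1$ is allowed. The matrices $\bA$ and $\bA_0$
have the same $\tau_k$. For a unit vector $x$ with $\bA_0^Tx\neq0$, sum over the
columns of $\bA_0$ to define
$$K_x(\theta)\equiv\sum_j\frac{\|A_j\|_2^2}{\|\bA\|_2^2}\,\psi\big(\theta(u_j^Tx)^2\big),
\qquad J_x(\epsilon)\equiv\max_{\theta\geq0}\,(\theta\epsilon-K_x(\theta)).$$

\begin{theorem}\label{t_tail}
If $\epsilon\leq1/8$, $\delta\geq e^{-\sr}$, and (\ref{e_goal}) holds, then for every
such $x$,
$$\sqrt{\frac{c}{\sr}}\geq\sqrt{\frac{\ln(q/(6\delta))}{J_x(\epsilon)}}-\frac{10}{\epsilon}.$$
Moreover, $J(\epsilon)\leq\inf_xJ_x(\epsilon)\leq\frac83J(\epsilon)$.
\end{theorem}
\begin{proof} See Section~\ref{s_ptail}. \end{proof}

\subsection{Exact amounts of sampling}
Let $c_*$ be the smallest $c$ that satisfies (\ref{e_goal}).

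\begin{corollary}\label{c_exact}
\begin{enumerate}
\item If $\epsilon\to0$ and $\epsilon^2L/J(\epsilon)\to0$, then
$$c_*=(1+o(1))\,\gamma\,\sr/\epsilon^2.$$
This applies whenever $\epsilon\to0$, $\sr\to\infty$, $L=O(\ln\sr)$, and
$\tau_2\leq\sr^{-a}$ for a fixed $a>0$.
\item Let $\epsilon\leq1/8$, $\delta\geq e^{-\sr}$, $\epsilon^2L/J(\epsilon)\to\infty$,
and $\ln(q/\delta)/L\to1$. If a single vector attains all $\tau_k$, $k\geq 2$, for
$\bA_0$, or if $\epsilon/\tau_2\to0$, then
$$c_*=(1+o(1))\,\sr\,L/J(\epsilon).$$
\end{enumerate}
\end{corollary}
\begin{proof} See Section~\ref{s_pexact}. \end{proof}

Both leading constants in Theorem~\ref{t_first} are therefore optimal. For the~4,
take as columns all sign vectors in $\mathbb{R}^m$, so that $\gamma=4$ and
$\tau_2\leq3/m$, and let $\epsilon=1/m\to0$. For the $2\tau_2$, fix any $\bA_0$ and
$\delta$, and let $q\to\infty$ and $\epsilon\to0$.

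We do not determine the constant when the bulk and tail terms have the same order.
For general matrices, the factor $8/3$ in Theorem~\ref{t_tail} and the difference
between $\ln(q/\delta)$ and $L$ also remain.

\section{Singular value and condition number bounds}\label{s_sing}
If $\bQ$ has $m$ orthonormal rows, then $\sr=m$ and $\gamma=4$. An error of at most
$\epsilon$ places all squared singular values of $\bQ\bS$ in
$[1-\epsilon,1+\epsilon]$. This gives the following.

\begin{corollary}
Let $\epsilon<1$, and let $c$ satisfy the condition of Theorem~\ref{t_first}, or one
of those of Theorem~\ref{t_second}, for $\bA=\bQ$. Then with probability at least
$1-\delta$,
$$\sigma_m(\bQ\bS)\geq\sqrt{1-\epsilon}\qquad\mbox{and}\qquad
\frac{\sigma_1(\bQ\bS)}{\sigma_m(\bQ\bS)}\leq\sqrt{\frac{1+\epsilon}{1-\epsilon}}.$$
\end{corollary}

In the first case of Corollary~\ref{c_exact}, independent sampling thus needs
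$(4+o(1))\,m/\epsilon^2$ columns. This equals the number guaranteed by the
deterministic method of \cite{BSS}.

\section{Proofs}\label{s_proofs}
Scale $\bA$ so that $\|\bA\|_2=1$, and set
$$s\equiv\frac{\beta c}{\sr},\quad\lambda_j\equiv cp_j,\quad
v_j\equiv\sqrt{\frac{s}{\lambda_j}}\,A_j,\quad
\bH\equiv s(\bX-\bA\bA^T)=\sum_{i=1}^cv_{t_i}v_{t_i}^T-s\bA\bA^T.$$
The failure event is $\|\bH\|_2>s\epsilon$. We have $\|v_j\|_2\leq1$ and
$\lambda_jv_jv_j^T=sA_jA_j^T$. Hence $\sum_j\lambda_j\|v_j\|_2^4\leq s\,\sr$, and for
positive semi-definite $\bG,\bR_1,\ldots,\bR_k$,
\begin{equation}\label{e_mom}
\sum_j\lambda_j(v_j^T\bG v_j)\,v_jv_j^T\preceq s\,\cS(\bG),\qquad
\sum_j\lambda_j\prod_{i=1}^kv_j^T\bR_iv_j\leq s\tau_k\prod_{i=1}^k\tr(\bR_i).
\end{equation}
The second inequality is H\"older's for rank-one $\bR_i$, and extends by linearity.

Below, $\nu$ is a vector of non-negative integers, one for each column, and
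$|\nu|\equiv\sum_j\nu_j$. Terms containing $\nu-e_j$ are absent when $\nu_j=0$.

\subsection{Proof of Theorem~\ref{t_first}}\label{s_pfirst}
Lemma~\ref{l_comp} reduces a tail bound to the construction of scalar weights that
satisfy a deterministic matrix inequality. Lemma~\ref{l_tyler} supplies the weights.

\begin{lemma}\label{l_comp}
Let $\theta>0$, let $M_t(\nu)>0$ be continuously differentiable in $t\in[0,\theta]$,
and let $\rho(t)$ be continuous. Suppose that for all $\nu$ and $t$,
\begin{equation}\label{e_super}
\sum_j\left(\lambda_j\frac{M_t(\nu+e_j)}{M_t(\nu)}+\nu_j+
\nu_j\frac{M_t(\nu-e_j)}{M_t(\nu)}\right)v_jv_j^T
\preceq\big(\partial_t\ln M_t(\nu)+\rho(t)\big)\bI.
\end{equation}
Then
$$\Prob[\|\bH\|_2>s\epsilon]\leq\frac{4\,\sr}{s\epsilon^2}\,
\max_j\frac{M_\theta(e_j)}{M_0(e_j)}\,
\exp\left(-\theta s\epsilon+\int_0^\theta\rho(t)\,dt\right).$$
\end{lemma}

We call the three sums on the left of (\ref{e_super}) the \textit{raising},
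\textit{diagonal} and \textit{lowering} parts.

\begin{proof}
\paragraph{1. A Poisson number of samples}
Let $N$ be Poisson with mean $c$, independent of an infinite sequence of indices $t_i$.
Index $j$ occurs $N_j$ times among the first $N$, where the $N_j$ are independent
Poisson variables with means $\lambda_j$. Set
$\bZ\equiv\sum_j(N_j-\lambda_j)v_jv_j^T$. Then $\bZ\succeq\bH$ if $N\geq c$, and
$\bZ\preceq\bH$ if $N\leq c$. Both events are independent of $\bH$ and have
probability at least $1/2$, because an integer Poisson mean is a median \cite{Choi}.
With $y=s\epsilon$ this gives
\begin{equation}\label{e_markov}
\begin{split}
\Prob[\|\bH\|_2>y]&\leq2\,\Prob[\lambda_{\max}(\bZ)>y]+2\,\Prob[\lambda_{\min}(\bZ)<-y]\\
&\leq4y^{-2}e^{-\theta y}\,\E\,\tr\big(\bZ^2\cosh(\theta\bZ)\big).
\end{split}
\end{equation}

\paragraph{2. Orthogonal polynomials}
For a Poisson variable $N$ with mean $\lambda$, the orthonormal (Charlier) polynomials
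satisfy
$$(N-\lambda)\phi_k=\sqrt{\lambda(k+1)}\,\phi_{k+1}+k\phi_k+\sqrt{\lambda k}\,\phi_{k-1}.$$
Expand an $\mathbb{R}^m$-valued polynomial $f$ of the $N_j$ in products of these
polynomials, with coefficients $f_\nu\in\mathbb{R}^m$. Multiplication by $\bZ$ becomes
the symmetric operator
$$(\bT f)_\nu=\sum_jv_jv_j^T\left(\sqrt{\lambda_j\nu_j}\,f_{\nu-e_j}+\nu_jf_\nu+
\sqrt{\lambda_j(\nu_j+1)}\,f_{\nu+e_j}\right).$$
Let $\bT_d$ be its principal submatrix on $|\nu|\leq d$. For fixed $k$ and large $d$
we have $\av{f,\bT_d^kf}=\E[f^T\bZ^kf]$. Replacing $v_jv_j^T$ by $1$, and $f$ by the
scalar polynomial $\bar f$ with coefficients $\|f_\nu\|_2$, shows for all $d$ that
$|\av{f,\bT_d^kf}|\leq\E[\bar f^2(\sum_j(N_j-\lambda_j))^k]$. These bounds are summable
against $\theta^k/k!$. Thus
$\av{f,e^{\pm\theta\bT_d}f}\to\E[f^Te^{\pm\theta\bZ}f]$ as $d\to\infty$.

\paragraph{3. A weighted norm}
For $0\leq t\leq\theta/2$ set
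$$g\equiv e^{\pm t\bT_d}f,\qquad W(\nu)\equiv\frac{M_{\theta-t}(\nu)}{M_t(\nu)},\qquad
Q(t)\equiv\sum_{|\nu|\leq d}W(\nu)\|g_\nu\|_2^2.$$
Consider neighbors $\nu$ and $\nu'=\nu+e_j$. Put $a=M_t(\nu')/M_t(\nu)$ and
$b=M_{\theta-t}(\nu')/M_{\theta-t}(\nu)$, so that $W(\nu')=W(\nu)b/a$. With
$\xi=v_j^Tg_\nu$ and $\xi'=v_j^Tg_{\nu'}$, the pair contributes to $Q'(t)$ the amount
\begin{multline*}
\pm2\sqrt{\lambda_j\nu_j'}\,\big(W(\nu)+W(\nu')\big)\xi\xi'
\leq\big(W(\nu)+W(\nu')\big)\big(\lambda_ja\,\xi^2+\nu_j'\xi'^2/a\big)\\
=W(\nu)\,\lambda_j(a+b)\,\xi^2+W(\nu')\,\nu_j'\left(\tfrac1a+\tfrac1b\right)\xi'^2.
\end{multline*}
The diagonal block at $\nu$ contributes at most $2W(\nu)\sum_j\nu_j(v_j^Tg_\nu)^2$.
The terms attached to $\nu$ therefore add up to at most $W(\nu)$ times the quadratic
form, at $g_\nu$, of the sum of the left sides of (\ref{e_super}) for times $t$ and
$\theta-t$. The derivative of $W(\nu)$ cancels the two logarithmic derivatives on the
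right of (\ref{e_super}). Hence $Q'(t)\leq(\rho(t)+\rho(\theta-t))\,Q(t)$.

\paragraph{4. Conclusion}
Since $Q(\theta/2)=\av{f,e^{\pm\theta\bT_d}f}$, integrating and letting $d\to\infty$
gives
$$\E[f^Te^{\pm\theta\bZ}f]\leq e^{\int_0^\theta\rho}\,
\sum_\nu\frac{M_\theta(\nu)}{M_0(\nu)}\|f_\nu\|_2^2.$$
Apply this to $f=\bZ e_i$, whose only coefficients are
$f_{e_j}=\sqrt{\lambda_j}\,v_jv_j^Te_i$. Sum over $i$, use
$\sum_j\lambda_j\|v_j\|_2^4\leq s\,\sr$, and insert the result into (\ref{e_markov}).
\end{proof}

\begin{lemma}\label{l_tyler}
Let $\bG\succ\mathbf{0}$ and $\alpha>0$. There are numbers $\Psi(\nu)>0$ and matrices
$\bB_\nu\succeq\mathbf{0}$ with $\tr(\bG^{-1}\bB_\nu)=|\nu|$ such that
$$\sum_j\nu_j\frac{\Psi(\nu-e_j)}{\Psi(\nu)}v_jv_j^T\preceq\bG^{-1},\qquad
\frac{\Psi(\nu+e_j)}{\Psi(\nu)}\leq(1+\alpha)\,v_j^T\bG v_j+
\left(1+\tfrac1\alpha\right)v_j^T\bB_\nu v_j.$$
\end{lemma}

\begin{proof}
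\paragraph{1. A concave program}
For real $\nu\geq0$ let
$$\Phi(\nu)\equiv\max_{\bP\succ\mathbf{0}}\Big\{\sum_j\nu_j\ln(v_j^T\bP v_j)+
\alpha\ln\det\bP-\tr(\bG^{-1}\bP)\Big\}.$$
The objective is strictly concave, and tends to $-\infty$ at the boundary and at
infinity. With $q_j(\nu)\equiv v_j^T\bP_\nu v_j$, the unique maximizer $\bP_\nu$
satisfies
\begin{equation}\label{e_stat}
\sum_j\frac{\nu_j}{q_j(\nu)}\,v_jv_j^T+\alpha\bP_\nu^{-1}=\bG^{-1}.
\end{equation}
Hence $\bB_\nu\equiv\bP_\nu-\alpha\bG\succeq\mathbf{0}$. Multiplying (\ref{e_stat}) by
$\bP_\nu$ and taking traces gives $\tr(\bG^{-1}\bB_\nu)=|\nu|$.

\paragraph{2. Stability}
Let $0\leq r'<r\leq1$. Denote by $\bP,q_i$ the quantities for $\nu+re_j$, and by
$\bP',q_i'$ those for $\nu'=\nu+r'e_j$. Subtract the two equations (\ref{e_stat}),
multiply by $\bP-\bP'$, and take traces. With $\bR=\bP'^{-1/2}\bP\bP'^{-1/2}$,
$$(r-r')\frac{q_j-q_j'}{q_j}=\sum_i\nu_i'\frac{(q_i-q_i')^2}{q_iq_i'}+
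\alpha\,\tr(\bR+\bR^{-1}-2\bI).$$
If $z\equiv q_j/q_j'>1$, then $\lambda_{\max}(\bR)\geq z$, and the right side is at least
$(r'+\alpha)(z-1)^2/z$. The left side is $(r-r')(z-1)/z$. So in every case
$z\leq(\alpha+r)/(\alpha+r')$. In other words, $q_j(\nu+re_j)/(\alpha+r)$ is
non-increasing in $r$.

\paragraph{3. The weights}
The function $r\mapsto\Phi(\nu+re_j)$ is a maximum of affine functions, with
subgradient $\ln q_j(\nu+re_j)$. Thus
$\Phi(\nu+e_j)-\Phi(\nu)=\int_0^1\ln q_j(\nu+re_j)\,dr$. Define
$$\ln\Psi(\nu)\equiv\Phi(\nu)+|\nu|\int_0^1\ln\frac{\alpha+1}{\alpha+r}\,dr.$$
Step~2 yields
$q_j(\nu+e_j)\leq\Psi(\nu+e_j)/\Psi(\nu)\leq(1+1/\alpha)\,q_j(\nu)$.
The left inequality and (\ref{e_stat}) give the first claim. The right inequality is
the second claim.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t_first}}
Put $\omega=(2\tau_2+2\epsilon/3)L$ and $\eta=4^{1/3}/(4^{1/3}+\omega^{1/3})$. The
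hypothesis reads
\begin{equation}\label{e_hyp}
s\epsilon^2\geq4/\eta^3=\omega/(1-\eta)^3.
\end{equation}

\paragraph{1. Choice of weights}
Use Lemma~\ref{l_tyler} with $\bG=\bI$ and $1+\alpha=1/\eta$. Set $\sigma^2=s/\eta$,
$V=s\tau_2/(1-\eta)$, and $b=\sigma^2/V$. For $\theta>0$ let
$$M_t(\nu)=\Psi(\nu)\,\frac{y(t)^{|\nu|}}{(b)_{|\nu|}},\qquad
y(t)=y_0e^t+e^t-1,\qquad y_0=\frac{\sigma}{V}e^{-\theta/2}.$$
By (\ref{e_mom}), the raising part has norm at most
$y(\sigma^2+V|\nu|)/(b+|\nu|)=Vy$. The diagonal and lowering parts have norms at most
$|\nu|$ and $(b+|\nu|)/y$. Also $\partial_t\ln M_t(\nu)=|\nu|(1+1/y)$. So
(\ref{e_super}) holds with
$$\rho(t)=2\sigma\cosh(t-\theta/2)+V(e^t-1)\geq Vy+b/y.$$
Its integral over $[0,\theta]$ is $\Gamma(\theta)\equiv4\sigma\sinh(\theta/2)+V\psi(\theta)$.

\paragraph{2. The prefactor}
By (\ref{e_hyp}), $\Gamma'(0)=2\sigma\leq\eta s\epsilon$. Hence some $\theta>0$ has
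$\Gamma'(\theta)=s\epsilon$, and it maximizes $\theta s\epsilon-\Gamma(\theta)$. For this
$\theta$,
$$\frac{M_\theta(e_j)}{M_0(e_j)}=\frac{e^{\theta/2}}{\sigma}
\left(\sigma e^{\theta/2}+V(e^\theta-1)\right)\leq\frac{\Gamma'(\theta)^2}{\sigma^2}
\leq s\epsilon^2.$$
Lemma~\ref{l_comp} bounds the failure probability by
$4\,\sr\exp(-\max_\theta(\theta s\epsilon-\Gamma(\theta)))$.

\paragraph{3. The exponent}
Comparing power series gives $2\sinh(\theta/2)\leq\theta+\psi(\theta)/4$. Therefore
$\theta s\epsilon-\Gamma(\theta)\geq s(a\theta-w\psi(\theta))$, where $a=(1-\eta)\epsilon$
and $w=\tau_2/(1-\eta)+\eta\epsilon/4$. The maximum of the right side is
$$s\,w\,h(a/w)\geq\frac{sa^2}{2w+2a/3}\geq
\frac{s\epsilon^2(1-\eta)^3}{2\tau_2+2\epsilon/3}\geq L.$$
Since $4\,\sr\,e^{-L}=\delta$, the theorem follows.

\subsection{Proof of Theorem~\ref{t_second}}\label{s_psecond}
The previous proof bounds the diagonal part by $|\nu|$, as if all columns were
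parallel. The next lemma provides weights that take all $\tau_k$ into account.

Fix $0<\eta\leq1/10$, and set $\kappa=\lceil1/\eta\rceil$ and $C=200\kappa/\eta^2$.
We prove the theorem with $1+O(\eta)$ in place of $1+\eta$, which is enough. Call a
power series in variables $a_j$ \textit{admissible} if its coefficients are
non-negative and at most those of $\exp(b\sum_ja_j)$ for some $b$.

\begin{lemma}\label{l_gauss}
Let $\theta>0$, $z\geq C$, and $\hat t\equiv(t+\eta\theta)/(1-\eta)^3$. There are linear
functionals $\av{\cdot}_t$, $0\leq t\leq\theta$, that are positive on monomials, and
finite and smooth in $t$ on admissible series $F$, such that:
\begin{enumerate}
\item[(a)] $\sum_j\av{\partial F/\partial a_j}_t\,v_jv_j^T\preceq
\big(\partial_t\av{F}_t+(z/\eta)\av{F}_t\big)\bI$.
\item[(b)] For all $\pi_j\geq0$,
$$\sum_j\pi_j\av{(e^{a_j}-1)F}_t\leq\av{F}_t\Big(\frac Cz\sum_j\pi_j+
\sum_{k\geq1}\frac{\hat t^{\,k}}{k!}\max_{\|x\|_2=1}\sum_j\pi_j(v_j^Tx)^{2k}\Big).$$
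\item[(c)] $\av{e^{a_j}-1}_\theta\leq(3/\eta)\av{e^{a_j}-1}_0$ and
$1\leq\av{e^{a_j}}_t\leq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bY$ be $m\times2\kappa$, with independent normal entries of mean zero and variance
$1/2$. Substitute $a_j=\|\bY^Tv_j\|_2^2$, so that
$\E[a_j^k]=(\kappa)_k\|v_j\|_2^{2k}\leq k!\,\kappa^k$. For a monomial $F$ of degree $p$
define
$$\av{F}_t\equiv\frac{y^p}{(D)_p}\,\E[F],\qquad y\equiv\frac{t+\eta\theta}{1-\eta},\qquad
D\equiv z\theta.$$
Note that $y/D\leq2/z$. The terms of degree $p$ in an admissible series have total
expectation at most $(bn\kappa)^p$, so the resulting series is entire in $y$. It suffices
to prove (a) and (b) for a monomial $F=\prod_ja_j^{n_j}$ of degree $p$.

\paragraph{1. Proof of (a)}
Let $p\geq1$, and let $x$ be a unit vector. Let $\Delta_x$ be the Laplacian in
$w\in\mathbb{R}^{2\kappa}$ along $\bY+xw^T$. Almost everywhere
$$\Delta_x\ln a_j=4(\kappa-1)(v_j^Tx)^2/a_j,\qquad\Delta_x\|\bY\|_F^2=4\kappa.$$
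The function $f=Fe^{-\|\bY\|_F^2}$ satisfies $\int\Delta_xf=0$ and
$\Delta_xf\geq f\Delta_x\ln f$. Therefore
$$\sum_jn_j(v_j^Tx)^2\,\E[F/a_j]\leq\frac{\kappa}{\kappa-1}\E[F]\leq\frac{\E[F]}{1-\eta}.$$
So the left side of (a) has norm at most $\av{F}_t(D+p-1)/(t+\eta\theta)$. Now use
$\partial_t\av{F}_t=p\av{F}_t/(t+\eta\theta)$ and $D/(t+\eta\theta)\leq z/\eta$.

\paragraph{2. Higher moments of $F$}
For $r\geq1$ the function $f=F^r$ of $\bY$ is $C^2$ and homogeneous of degree $2pr$.
Step~1 shows $\Delta\ln f\geq0$ almost everywhere, that is,
$\|\nabla f\|^2/f\leq\Delta f$. Write
$\mathrm{Ent}(f)=\E[f\ln f]-\E[f]\ln\E[f]$. The Gaussian logarithmic Sobolev inequality
\cite[Theorem 5.4]{BLM} and integration by parts give
$$\mathrm{Ent}(f)\leq\tfrac14\E\big[\|\nabla f\|^2/f\big]\leq\tfrac14\E[\Delta f]
=\tfrac12\E[\bY\cdot\nabla f]=pr\,\E[f].$$
Hence $\frac{d}{dr}\ln\|F\|_{L_r}=\mathrm{Ent}(f)/(r^2\E[f])\leq p/r$, and
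$\|F\|_{L_r}\leq r^p\,\E[F]$.

\paragraph{3. Proof of (b)}
Fix $k\geq1$. Put $\Pi=\sum_j\pi_j$ and $\ell^{2k}=\max_x\sum_j\pi_j(v_j^Tx)^{2k}\leq\Pi$.
The seminorm $R(\bY)=(\sum_j\pi_ja_j^k)^{1/2k}$ is at most $\ell\|\bY\|_F$ by convexity,
and $\E[R]\leq\Pi^{1/2k}\sqrt{\kappa+k}$. Gaussian concentration
\cite[Theorem 5.5]{BLM} gives $\E\,e^{u(R-\E R)}\leq e^{u^2\ell^2/4}$. Combine this with
$\xi_+^r\leq(r/(eu))^re^{u\xi}$ and optimize over $u>0$ to obtain
$$\|R\|_{L_r}\leq\E[R]+\ell\sqrt{r/(2e)},\qquad r\geq1.$$
H\"older's inequality, and step~2 with $r=1+k/p$, now give
\begin{align*}
\frac{\E[FR^{2k}]}{\E[F]}&\leq e^k\|R\|_{L_{2(p+k)}}^{2k}
\leq\left(3\,\Pi^{1/2k}\sqrt{\kappa+k}+\ell\sqrt p\right)^{2k}\\
&\leq\Pi\left(\frac{9(\kappa+k)}{\eta^2}\right)^k+\ell^{2k}\left(\frac{p}{(1-\eta)^2}\right)^k.
\end{align*}
For $p=0$ the first inequality is trivial. Since $(D)_p/(D)_{p+k}\leq(D+p)^{-k}$,
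$$\sum_j\pi_j\frac{\av{a_j^kF}_t}{\av{F}_t}\leq
\Pi\left(\frac{18(\kappa+k)}{\eta^2z}\right)^k+\ell^{2k}\,\hat t^{\,k}.$$
Divide by $k!$ and sum. Because $(\kappa+k)^k/k!\leq(2e\kappa)^k$, the first terms add up
to at most $\Pi\sum_{k\geq1}(C/(2z))^k\leq\Pi C/z$.

\paragraph{4. Proof of (c)}
Let $\xi_t=\kappa\|v_j\|_2^2\,y/D\leq1/2$. Then $\av{a_j^k}_t/k!\leq\xi_t^k$, with equality
for $k=1$. So $\xi_t\leq\av{e^{a_j}-1}_t\leq2\xi_t$. Finally, $\av{1}_t=1$ and
$\xi_\theta/\xi_0=(1+\eta)/\eta$.
\end{proof}

\subsubsection*{Sufficiency of (\ref{e_tail})}
Assume $s\geq4C^2/(\eta\epsilon)^2$ and $s\geq L/((1-5\eta)^2J(\epsilon))$. Take
$z=\sqrt s$ and
$$M_t(\nu)=\av{F_\nu}_t,\qquad F_\nu=\prod_j(e^{a_j}-1)^{\nu_j}.$$
Since $\partial F_\nu/\partial a_j=\nu_j(F_\nu+F_{\nu-e_j})$, part (a) bounds the sum of
the diagonal and lowering parts. Part (b) with $\pi_j=\lambda_j(v_j^Tx)^2$, together with
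(\ref{e_mom}), bounds the raising part in any unit direction $x$ by $Cs/z+sK'(\hat t)$.
Thus (\ref{e_super}) holds with
$$\rho(t)=2C\sqrt s+sK'(\hat t)\leq\eta s\epsilon+sK'(\hat t).$$
Let $\hat\theta=\theta(1+\eta)/(1-\eta)^3$. Then
$$\theta s\epsilon-\int_0^\theta\rho\geq s\big((1-\eta)\theta\epsilon-K(\hat\theta)\big)
\geq s\big((1-5\eta)\hat\theta\epsilon-K(\hat\theta)\big).$$
For the best $\theta$ the right side is $sJ((1-5\eta)\epsilon)$, which is at least $L$ by
(\ref{e_scale}). By (c), $M_\theta(e_j)/M_0(e_j)\leq3/\eta\leq s\epsilon^2$.
Lemma~\ref{l_comp} gives (\ref{e_goal}).

\subsubsection*{Sufficiency of (\ref{e_bulk})}
Assume
\begin{equation}\label{e_three}
(1+\eta)^2(1+4\eta)\sqrt{\gamma s}\leq(1-3\eta)s\epsilon,\qquad
s\epsilon\geq C/\eta^4,\qquad sJ(\epsilon)\geq144L/\eta^5.
\end{equation}

\paragraph{1. Choice of weights}
Choose $\bG_0$ with $\bG_0^{-1}+\cS(\bG_0)\preceq(\sqrt\gamma+\eta)\bI$, and put
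$\bG_1=(\bG_0^{-1}+\eta\bI)^{-1}\preceq\bG_0$. Then
$$\bG_1^{-1}+\cS(\bG_1)\preceq(\sqrt\gamma+2\eta)\bI,\qquad
\|\bG_1\|_2\leq1/\eta,\qquad\|\bG_1^{-1}\|_2\leq3.$$
Let $K'(\theta_*)=\epsilon$, so that $\theta_*\epsilon\geq J(\epsilon)$, and set
$\theta=\eta^4\theta_*/72$. Since $K'$ is convex with $K'(0)=0$,
\begin{equation}\label{e_small}
K'(2\theta)+\theta K''(2\theta)\leq K'(3\theta)\leq\eta^4\epsilon/24.
\end{equation}
Use Lemma~\ref{l_tyler} with $\bG=\bG_1/\sqrt s$ and $\alpha=\eta$, and
Lemma~\ref{l_gauss} with $z=C/\eta^2$. Put $b=3\sqrt s\,\theta/\eta$ and
$y(t)=b+3\sqrt s\,t$, and define
$$M_t(\nu)=\Psi(\nu)\,\frac{y(t)^{|\nu|}}{(b)_{|\nu|}}\,U_t(\nu),\qquad
U_t(\nu)=\Big\langle\exp\sum_j\nu_ja_j\Big\rangle_t.$$
Here $b\leq y\leq(1+\eta)b$, $\hat t\leq2\theta$, and
$r_j\equiv U_t(\nu+e_j)/U_t(\nu)\geq1$.

\paragraph{2. Diagonal and lowering parts}
By (a), the diagonal part is at most $(\partial_t\ln U_t(\nu)+C/\eta^3)\bI$. The lowering
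part is at most
$$\frac{b+|\nu|}{y}\,\bG^{-1}\preceq\sqrt s\,\bG_1^{-1}+\big(\partial_t\ln y^{|\nu|}\big)\bI.$$

\paragraph{3. Raising part}
Fix a unit vector $x$, and split the bound for $\Psi(\nu+e_j)/\Psi(\nu)$ into its two terms.
For the term with $\bG$, write $r_j=1+(r_j-1)$ and use $v_j^T\bG v_j\leq1/(\eta\sqrt s)$.
By (b) and (\ref{e_mom}), it contributes at most
$$(1+\eta)^2\sqrt s\left(x^T\cS(\bG_1)x+\frac{\eta^2+K'(2\theta)}{\eta}\right)
\leq(1+\eta)^2\sqrt s\,\big(x^T\cS(\bG_1)x+2\eta\big).$$
Since $\tr(\bB_\nu)\leq|\nu|/(\eta\sqrt s)$ and $y|\nu|/(b+|\nu|)\leq2b$, the term with
$\bB_\nu$ contributes at most
$$\frac{12\,\theta}{\eta^3}\max_{\|x'\|_2=1}\sum_j\lambda_j(v_j^Tx)^2(v_j^Tx')^2\,r_j
\leq\frac{24\,\theta}{\eta^3}\,sK''(2\theta)\leq\eta s\epsilon.$$
Here we used (b) with $\pi_j=\lambda_j(v_j^Tx)^2(v_j^Tx')^2$, then (\ref{e_mom}) and
(\ref{e_small}).

\paragraph{4. Conclusion}
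Adding the three parts shows that (\ref{e_super}) holds with
$$\rho=(1+\eta)^2\sqrt s\,(\sqrt\gamma+4\eta)+C/\eta^3+\eta s\epsilon\leq(1-\eta)s\epsilon,$$
where the inequality uses $\gamma\geq1$ and (\ref{e_three}). The exponent in
Lemma~\ref{l_comp} is at most $-\eta\theta s\epsilon\leq-\eta^5sJ(\epsilon)/72\leq-2L$. Also
$M_\theta(e_j)/M_0(e_j)\leq2(1+\eta)$ and $s\epsilon^2\geq1$. The failure probability is thus
at most $9\,\sr\,e^{-2L}\leq\delta$.

\subsection{Proof of Theorem~\ref{t_bulk}}\label{s_pbulk}
For ``optimal'' probabilities $v_j=u_j$. We begin with a crude bound.

\begin{lemma}\label{l_crude}
If $\beta=1$, $\sr\geq2$, $\epsilon\leq1$, $\delta\leq1/10$, and (\ref{e_goal}) holds, then
$s\geq1/(8\epsilon^2)$.
\end{lemma}

\begin{proof}
Always $\|\bH\|_2\geq1-s$, so $s\geq1/2$. Let $x$ be a dominant left singular vector of $\bA$.
Then $\bH x$ is a sum of the independent centered vectors $(u_{t_i}u_{t_i}^T-\bI/\sr)x$, each of
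norm at most $1-1/\sr$. Therefore
$$V\equiv\E\|\bH x\|_2^2=s(1-1/\sr),\qquad
\E\|\bH x\|_2^4\leq3V^2+(1-1/\sr)^2V\leq5V^2.$$
The Paley--Zygmund inequality gives $\Prob[\|\bH x\|_2^2>V/4]\geq9/80>\delta$. Hence
$(s\epsilon)^2\geq V/4\geq s/8$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{t_bulk}}
We have $\sr\geq1/\tau_2\to\infty$, and $s\to\infty$ by Lemma~\ref{l_crude}. If the theorem fails,
there are fixed $a,b>0$ with $\sqrt s\,\epsilon\leq b$ and $\sqrt\gamma\geq b+2a$ along a
subsequence. We construct a matrix that contradicts the definition of $\gamma$.

\paragraph{1. Resolvents}
Fix $0<\eta<a$ and $z=b+a+\mathrm{i}\eta$. Put $w=s^{-1/4}u_{t_1}$, so that
$c\,\E[ww^T]=\sqrt s\,\bA\bA^T$, and define
$$\bR=(z\bI-\bH/\sqrt s)^{-1},\qquad\bR_1=(\bR^{-1}+ww^T)^{-1},\qquad\bG=\E[\bR_1].$$
Both resolvents have norm at most $1/\eta$, and $\bR_1$ is independent of $w$. With
$g=w^T\bR_1w=O(s^{-1/2})$, the Sherman--Morrison formula reads
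\begin{equation}\label{e_sm}
\bR=\bR_1+\bR_1ww^T\bR_1/(1-g).
\end{equation}
It implies $\|\bR-\bR_1\|_2=o(1)$ and, by Cauchy--Schwarz, $\|\E[\bR]-\bG\|_2=O(\sqrt s/c)$.

For a real unit vector $x$, apply the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. It bounds a
variance by the sum of the mean squared changes caused by deleting one sample. Each change has the
form (\ref{e_sm}), and $c\,\E|w^Ty|^4\leq\tau_2\|y\|_2^4$ for complex $y$ by (\ref{e_mom}). Hence,
for large $s$,
\begin{equation}\label{e_var}
\E\,|x^T(\bR_1-\bG)x|^2\leq4\tau_2/\eta^4=o(1).
\end{equation}

\paragraph{2. An equation for $\bG$}
Symmetry among the samples and (\ref{e_sm}) give
$$z\,\E[\bR]-\bI=\frac{\E[\bH\bR]}{\sqrt s}
=c\,\E\left[\frac{g}{1-g}\,ww^T\bR_1\right]+\sqrt s\,\bA\bA^T(\bG-\E[\bR]).$$
The last term is $O(s/c)=O(1/\sr)$. Write $g/(1-g)=w^T\bG w+\xi/\sqrt s$. By (\ref{e_var}),
$\E[\,|\xi|^2\mid w\,]=o(1)$ uniformly in $w$. The term $w^T\bG w$ contributes exactly
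$\cS(\bG)\bG$, with $\cS$ extended linearly to complex matrices. Tested against unit vectors $x$
and $y$, the term with $\xi$ is at most
$$\left(\tfrac{c}{\sqrt s}\,\E|\xi\,w^Tx|^2\right)^{1/2}
\left(\tfrac{c}{\sqrt s}\,\E|w^T\bR_1y|^2\right)^{1/2}=o(1).$$
Thus $z\bG-\cS(\bG)\bG=\bI+o(1)$ in the two-norm.

\paragraph{3. Real parts}
Write $\bG=\bG'+\mathrm{i}\bG''$, with $\bG'$ and $\bG''$ real symmetric. With probability at least
$9/10$ we have $\|\bH\|_2/\sqrt s\leq b$. On that event
$\mathrm{Re}\,x^T\bR x\geq1/(4b+2a)$ and $|\mathrm{Im}\,x^T\bR x|\leq\eta/a^2$. By (\ref{e_var}),
the number $x^T\bG x$ obeys the same bounds up to $o(1)$, uniformly in $x$. So $\bG'\succ\mathbf{0}$
eventually, with $\|\bG'^{-1}\|_2\leq4b+2a+o(1)$ and $\|\bG''\|_2\leq\eta/a^2+o(1)$.

Take the real part of the equation in step~2, multiply by $\bG'^{-1}$, and use
$\|\cS(\bG'')\|_2\leq\|\bG''\|_2$. This gives
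$$\bG'^{-1}+\cS(\bG')=(b+a)\bI+O(\eta^2)+o(1),$$
where the constant in $O(\eta^2)$ depends only on $a$ and $b$. For small $\eta$ this contradicts
$\sqrt\gamma\geq b+2a$.

\subsection{Proof of Theorem~\ref{t_tail}}\label{s_ptail}
The hypotheses force $\sr\geq\ln10>2$, so $s\geq8$ by Lemma~\ref{l_crude}. Put
$s'=s-\sqrt{2s}\geq s/2$.

\paragraph{1. Independent blocks}
Draw a Poisson number $N$ of samples, with mean $c'=s'\,\sr$. The Chernoff bound gives
$\Prob[N>c]\leq\exp(-(c-c')^2/(2c))=e^{-\sr}\leq\delta$. Let $W_i$ be the sum of $(u_j^Tx)^2$ over
those of the $N$ samples that fall in block $i$. The $W_i$ are independent and identically
distributed, and $W_i-\E W_i$ has cumulant generating function $s'K_x$.

If $N\leq c$ and $\|\bH\|_2\leq s\epsilon$, then every $W_i-\E W_i$ is at most
$y\equiv s\epsilon+\sqrt{2s}$. Hence $\pi\equiv\Prob[W_1-\E W_1>y]$ satisfies
$1-(1-\pi)^q\leq2\delta$, which implies $q\pi\leq3\delta$.

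\paragraph{2. Tilting}
Tilt the distribution of $W_1$ by $e^{\theta W_1}$, where $s'K_x'(\theta)=y+2\sqrt s$. The result is a
compound Poisson variable with jumps at most one. Its variance is at most its mean, which is at most
$s+s\epsilon+2\sqrt s\leq2s$. By Chebyshev's inequality, $y<W_1-\E W_1<y+4\sqrt s$ has tilted
probability at least $1/2$. With $y'=s\epsilon+6\sqrt s$ we obtain
$$\pi\geq\tfrac12\exp\big(-\theta y'+s'K_x(\theta)\big)\geq\tfrac12\exp\big(-s'J_x(y'/s')\big).$$
Inequality (\ref{e_scale}) also holds for $J_x$. So
$\ln(q/(6\delta))\leq(s/s')(\sqrt s+6/\epsilon)^2J_x(\epsilon)$. The first claim follows from
$$\sqrt{s/s'}\,(\sqrt s+6/\epsilon)\leq(1+\sqrt{2/s})(\sqrt s+6/\epsilon)\leq\sqrt s+10/\epsilon.$$

\paragraph{3. Comparison of exponents}
From $K_x\leq K$ follows $J_*\equiv\inf_xJ_x(\epsilon)\geq J(\epsilon)$. For each $x$ there is $r>1$
with $K_x(rJ_*/\epsilon)\leq(r-1)J_*$. For $k\geq2$ we have $(r-1)/r^k\leq1/4$, so the coefficient of
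$\theta^k$ in $K_x$ is at most $(J_*/4)(\epsilon/J_*)^k$. The same bound then holds for $\tau_k/k!$.
Hence $K(J_*/(2\epsilon))\leq J_*/8$ and $J(\epsilon)\geq3J_*/8$.

\subsection{Proof of Corollary~\ref{c_exact}}\label{s_pexact}
\paragraph{Bulk case}
The upper bound is (\ref{e_bulk}), for each fixed $\eta$. By (\ref{e_J}),
$\tau_2\leq\epsilon^2/(2J(\epsilon))\to0$, so Theorem~\ref{t_bulk} gives the lower bound. For the
special case put $\epsilon'=\max\{\epsilon,\sr^{-a/2}\}$. Since $\epsilon/\ln(1+\epsilon\,\sr^a)$
increases with $\epsilon$, (\ref{e_J}) gives
$\epsilon^2L/J(\epsilon)\leq4\epsilon'L/(a\ln\sr)\to0$.

\paragraph{Tail case}
The upper bound is (\ref{e_tail}). Since $J(\epsilon)\geq\epsilon^2/3$, we have $L\to\infty$, and so
$\ln(q/(6\delta))/L\to1$. If $x$ attains all $\tau_k$, then $J_x=J$. If $\epsilon/\tau_2\to0$ and $x$
attains $\tau_2$, then $J_x(\epsilon)\leq\epsilon^2/(2\tau_2)\leq(1+o(1))J(\epsilon)$ by (\ref{e_J}).
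In both cases Theorem~\ref{t_tail} gives the matching lower bound.

\end{document}
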